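\documentclass[a4paper,10pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Ha}{\mathcal{H}_{\alpha}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\oX}{\overline{X}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\section*{A Short Proof of the Gaussian Tail Asymptotics for Change-point Models}

{\small \textbf{Key words:} Gaussian fields, Pickands constant, Piterbarg constant, Laplace transform, Wills functional, change-point models.

\begin{center}\textbf{Abstract}\end{center}

Bai found the exact tail asymptotics of the supremum of a Gaussian field with trend whose variance is maximal on a segment. We give a short proof that uses neither Pickands' lemma nor estimates of joint excursions on neighbouring blocks. A comparison with fractional Brownian motion gives the Laplace transform of the supremum, and the Gaussian isoperimetric inequality converts it into the tail. One argument covers linear and quadratic trends, and the three regimes separate only when the constant is evaluated.}

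\section{Introduction}

In the epidemic change-point model the mean of a sequence of observations shifts on an unknown interval and then returns to its former value. Likelihood ratio tests maximize over the two ends of that interval, see \cite{LK,Sieg,HS}. For normal observations their $p$-values are approximated by probabilities such as
\begin{equation}\label{pvalue}
p(u)=\PP\Big\{\sup_{0\le s\le t\le1}\big(B(t)-B(s)-(t-s)B(1)-\varphi(t-s)\big)>u\Big\},
\end{equation}
where $B$ is a Brownian motion and the trend $\varphi$ depends on the test. The variance of this field is maximal on a whole segment. Bai \cite[Theorem 1]{Bai} obtained the exact asymptotics for a general class of such fields. Related results without trend are in \cite{DHJ,Liu}.

The proof in \cite{Bai} follows the double-sum method \cite{Pic,Pit}. The domain is cut into blocks of side of order $u^{-2/\alpha}$, differently in each of three regimes. The proof then calls on a uniform Pickands lemma \cite{DHL}, a bound for joint excursions on two nearby blocks, Piterbarg's inequality and Pickands' theorem. The most economical form of the method that we know is in the recent survey \cite[Section 2]{DHR}. It still needs conditioning, tightness and domination on one block, and a second regression argument for pairs of blocks. Other proofs in the stationary case \cite{Ber,AC} also study the process conditioned on a high value.

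We do not condition, and we never estimate the excursion probability of a small block. For the relevant supremum $M$ we show that
\[
\PP\{M>u\}\sim\Psi(u)\,\E e^{uM-u^2/2},
\]
where $\Psi$ is the standard normal tail (Lemma \ref{tauber}). The expectation has the form $\E\sup we^{G-\Var G/2}$ with $G$ Gaussian and $w$ deterministic, and it is monotone in the variances of the increments of $G$ (Lemma \ref{compare}). So $G$ may be replaced by fractional Brownian motions on pieces as long as $1/\ln u$. What results is a weighted form of the expression that defines the Pickands and Piterbarg constants, and translation invariance suffices to evaluate it (Lemma \ref{model}).

The first two tools have known origins. The idea of recovering the tail of a Gaussian supremum from its Laplace transform is due to Lifshits \cite{Lif}; we prove a version for fields that depend on the threshold. For $w=1$ the expectation is the Wills functional \cite{Vit}. Its monotonicity is in \cite[Theorem 3.1]{DH} for stationary increments and in \cite[Theorem 4.1]{Mou} in general, and we prove the weighted form by the usual interpolation with a smoothed maximum, as in \cite{Cha}. The translation invariance is known from \cite{KSH}, and the upper bound in \eqref{twosided} below is a standard covering argument, cf.\ \cite[Theorem 3.2]{DH}. Our contribution is to show that these tools can replace the double-sum method.

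Section \ref{s.main} states the theorem and Section \ref{s.app} applies it to \eqref{pvalue}. Both results are proved in Section \ref{s.proofs}. The Appendix contains the three lemmas with complete proofs.

\section{Main results}\label{s.main}

For $\alpha\in(0,2]$ let $B^{(1)}_\alpha,B^{(2)}_\alpha$ be independent fractional Brownian motions on $\R$ with variance $|t|^\alpha$, and put
\[
Z(s,t)=\sqrt2\big(B^{(1)}_\alpha(s)+B^{(2)}_\alpha(t)\big)-|s|^\alpha-|t|^\alpha,
\qquad \Ha(\lambda)=\E\sup_{0\le s\le\lambda}e^{Z(s,0)}.
\]
The Pickands and Piterbarg constants of \cite{Bai} are
\[
\Ha=\lim_{\lambda\to\infty}\frac{\Ha(\lambda)}{\lambda},\qquad
\mathcal{P}^{f}_\alpha=\lim_{\lambda\to\infty}\frac1\lambda\,
\E\sup_{0\le s\le\lambda,\ |s-t|\le\lambda}e^{Z(s,t)-f(s-t)} .
\]
For the function $f$ below, Lemma \ref{model} shows that both limits exist in $(0,\infty)$.

\begin{theorem}\label{main}
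Let $S_1<S_2$, $T>0$ and $\mathcal{E}=\{(s,t):S_1\le s\le S_2,\ |s-t|<T\}$. Consider a continuous centered Gaussian field $X$ on $\mathcal{E}$ with standard deviation $\sigma$ and correlation $r$, such that $\sigma(s,s)=1$ and
\begin{equation}\label{edge}
X\text{ is a.s.\ bounded},\qquad \sup_{|s-t|\ge\delta}\sigma(s,t)<1\quad\text{for }0<\delta<T.
\end{equation}
Assume that $r<1$ at distinct points and that, for some $a,b>0$ and $\alpha,\beta\in(0,2]$,
\begin{align}
1-\sigma(s,t)&\sim b|s-t|^\beta, && |s-t|\to0,\label{var}\\
1-r(s,t,s',t')&\sim a\big(|s-s'|^\alpha+|t-t'|^\alpha\big), && |s-s'|,|t-t'|,|s-t|,|s'-t'|\to0.\label{cor}
\end{align}
If $g$ is bounded and continuous on $(-T,T)$, with $g(0)=0$ and $g'(0)=c\in\R$, then as $u\to\infty$
\begin{equation}\label{result}
\PP\Big\{\sup_{(s,t)\in\mathcal{E}}\big(X(s,t)-g(s-t)\big)>u\Big\}
\sim(S_2-S_1)\,a^{\frac1\alpha}K\,u^{\frac2\alpha+\left(\frac2\alpha-\frac2\beta\right)_+}\Psi(u),
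\end{equation}
where, with $f(x)=\frac ba|x|^\alpha+\frac{c}{\sqrt a}\,x\,\I_{\{\alpha=2\}}$,
\[
K=\begin{cases}
2a^{1/\alpha}\,\Ha^2\,b^{-1/\beta}\,\Gamma\big(\tfrac1\beta+1\big)\,e^{\frac{c^2}{4b}\I_{\{\beta=2\}}},&\text{if }\alpha<\beta,\\[2pt]
\mathcal{P}^{f}_\alpha,&\text{if }\alpha=\beta,\\[2pt]
2^{1/\alpha}\Ha,&\text{if }\alpha>\beta.
\end{cases}
\]
\end{theorem}

\begin{remark}\rm
i) A linear $g$ gives the first assertion of \cite[Theorem 1]{Bai}. A multiple of $y^2$, for which $g'(0)=0$, gives the second. For $\alpha>\beta$ the constant $\mathbf{C}_1$ is printed there with an extra factor $u^{2/\alpha}$. This is a misprint, since Case 3 of that proof ends with \eqref{result}.

ii) Condition \eqref{edge} is tacit in \cite{Bai}, where both of its parts are used for display (10). It is automatic if $X$ is continuous on the closure of $\mathcal{E}$ and $\sigma$ is maximal there only on the diagonal. It cannot be omitted, because the other hypotheses even allow $X$ to be unbounded near the open edges $|s-t|=T$. As in \cite{Bai}, the limits \eqref{var} and \eqref{cor} are uniform over $\mathcal{E}$.
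\end{remark}

\section{Applications}\label{s.app}

The two formulas of \cite[Proposition 2]{Bai} are the cases $\varphi(\tau)=c\tau$ and $\varphi(\tau)=c\tau(1-\tau)$ of the following one.

\begin{proposition}\label{prop}
If $\varphi$ is continuous on $[0,1]$ and differentiable at $\frac12$, then the probability \eqref{pvalue} satisfies
\[
p(u)\sim4u^2\exp\Big(-2\big(u+\varphi(\tfrac12)\big)^2+\tfrac12\varphi'(\tfrac12)^2\Big),\qquad u\to\infty.
\]
\end{proposition}

\section{Proofs}\label{s.proofs}

From the theory of Gaussian processes we quote only the Borell--TIS inequality, in its exponential and its isoperimetric form (\cite{Bor,ST}; see also \cite[Chapters 5 and 10]{BLM}). Let $G$ be a continuous, a.s.\ bounded, centered Gaussian field with variances at most $\sigma_*^2$. Then $\E\sup G<\infty$ and
\begin{equation}\label{borell}
\E e^{v\sup G}\le\exp\big(v\,\E\sup G+\sigma_*^2v^2/2\big),\qquad v\ge0.
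\end{equation}
If $\sigma_*\le1$, $M=\sup(G-m)$ for a bounded deterministic function $m$, and $\PP\{M>u\}=\Psi(u-\kappa)$, then
\begin{equation}\label{iso}
\PP\{M>x\}\le\Psi(x-\kappa)\ \text{ for }x\ge u,\qquad
\PP\{M>x\}\ge\Psi(x-\kappa)\ \text{ for }x\le u.
\end{equation}
We also use that for nonnegative numbers $V_1,\dots,V_n$
\begin{equation}\label{maxsum}
\max_iV_i\ge\sum_iV_i-\sum_{i<j}\sqrt{V_iV_j},
\end{equation}
which holds because $V_i\le\sqrt{V_iV_j}$ when $V_j$ is the largest.

Below $u$ is large, and $Q,Q'$ are positive constants, independent of $u$, whose values may change. We write $w_u\rightrightarrows w$ if $w_u\to w$ uniformly on $\R$ and $|w_u(x)|\le Qe^{-Q'|x|^\beta}$. For bounded measurable $w\ge0$ set
\[
\W(\lambda,w)=\E\sup_{0\le s\le\lambda,\ t\in\R}w(s-t)e^{Z(s,t)},
\qquad\text{and let}\quad w_*(x)=e^{-b|x|^\beta-cx\I_{\{\beta=2\}}}.
\]

\noindent\textbf{Proof of Theorem \ref{main}.}
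Put $L=S_2-S_1$ and write the right side of \eqref{result} as $A_u\Psi(u)$.

\smallskip\noindent\textbf{Step 1: Reduction to a Laplace transform.}
Let $E(u)=\{(s,t)\in\mathcal{E}:|s-t|^\beta\le u^{-1/2}\}$. Outside $E(u)$ we have $\sigma^2\le1-\frac b2u^{-1/2}$ by \eqref{edge} and \eqref{var}. Markov's inequality and \eqref{borell} give
\[
\PP\Big\{\sup_{\mathcal{E}\setminus E(u)}(X-g)>u\Big\}\le e^{-u^2/2+Qu-bu^{3/2}/4}=o(\Psi(u)).
\]
On $E(u)$ define
\[
\oX=\frac X\sigma,\qquad m_u(s,t)=\frac{u+g(s-t)}{\sigma(s,t)}-u,\qquad M_u=\sup_{E(u)}(\oX-m_u).
\]
Then $X-g$ exceeds $u$ somewhere on $E(u)$ exactly when $M_u>u$. By Lemma \ref{tauber} it suffices to show that, for every fixed $\theta\in\R$ and $v=u+\theta$,
\begin{equation}\label{goal}
\E e^{vM_u-v^2/2}\sim A_u .
\end{equation}
For an interval $I\subseteq[S_1,S_2]$ let
\[
V(I)=\sup_{(s,t)\in E(u),\ s\in I}e^{-vm_u(s,t)}\,e^{v\oX(s,t)-v^2/2},
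\]
so that the left side of \eqref{goal} is $\E V([S_1,S_2])$.

\smallskip\noindent\textbf{Step 2: Comparison.}
In terms of $x=u^{2/\beta}(s-t)$ we have, uniformly on $E(u)$,
\[
vm_u(s,t)=(b+o(1))|x|^\beta+(c+o(1))u^{1-2/\beta}x .
\]
Moreover $|u^{1-2/\beta}x|=u|s-t|\le|x|^{\beta/2}$, since $|s-t|\le1$ and $\beta\le2$. Let $w_u^-(x)$ and $w_u^+(x)$ be the minimum and the maximum of $e^{-vm_u}$ over the points of $E(u)$ with the given $x$. Set both to $0$ if there are no such points, that is, if $|x|^\beta>u^{3/2}$. The two estimates above show that $w_u^\pm\rightrightarrows w_*$.

Let $n=\lceil\ln u\rceil$ and $I=[s_0,s_0+h]$, where $h\le L/n$ and $h\sim L/n$. By \eqref{cor} there are $q_\pm\sim(au^2)^{1/\alpha}$, independent of $s_0$, such that for all points of $E(u)$ with $s,s'\in I$ the variance $2v^2(1-r)$ of $v\oX(s,t)-v\oX(s',t')$ lies between the two numbers
\[
2q_\pm^\alpha\big(|s-s'|^\alpha+|t-t'|^\alpha\big).
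\]
These are the increment variances of $Z(q_\pm(s-s_0),q_\pm(t-s_0))$. With $\rho_\pm=q_\pm u^{-2/\beta}$, Lemma \ref{compare} therefore gives
\[
\W\big(q_-h,\,w_u^-(\cdot/\rho_-)\big)\le\E V(I)\le\W\big(q_+h,\,w_u^+(\cdot/\rho_+)\big).
\]
By Lemma \ref{model} both bounds are asymptotic to $K(au^2)^{1/\alpha}h\,u^{(2/\alpha-2/\beta)_+}$. Hence
\begin{equation}\label{piece}
\E V(I)\sim A_u/n\qquad\text{uniformly in }s_0.
\end{equation}

\smallskip\noindent\textbf{Step 3: Adding the pieces.}
Cut $[S_1,S_2]$ into $n$ equal intervals. A maximum is at most the sum, so \eqref{piece} gives the upper bound in \eqref{goal}.

For the lower bound remove a length $L/n^2$ from the right end of each interval, and call the results $I_1,\dots,I_n$. On a fixed narrow closed strip around the diagonal, $\oX$ is continuous and $1-r\ge Q'|s-s'|^\alpha$. This follows from \eqref{cor} when $|s-s'|$ is small, and from $r<1$ and compactness otherwise. So for $s\in I_i$, $s'\in I_j$, $i\ne j$, the field $\frac12(\oX(s,t)+\oX(s',t'))$ has variance $\frac12(1+r)\le1-Q'n^{-2\alpha}$ and expected supremum at most $Q$. Since $e^{-vm_u}\le Q$, \eqref{borell} gives
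\[
\E\sqrt{V(I_i)V(I_j)}\le Q\exp\big(Qv-Q'v^2n^{-2\alpha}\big)=o(n^{-2}).
\]
By \eqref{maxsum} and \eqref{piece}, $\E V([S_1,S_2])\ge\sum_i\E V(I_i)-o(1)\sim A_u$. This proves \eqref{goal}.\hfill$\Box$

\bigskip\noindent\textbf{Proof of Proposition \ref{prop}.}
Extend the bridge $B^0(t)=B(t)-tB(1)$ with period $1$. For $|s-t|<\frac12$ put
\[
X(s,t)=2\big(B^0(t+\tfrac12)-B^0(s)\big),\qquad g(y)=2\varphi(\tfrac12-y)-2\varphi(\tfrac12),\qquad U=2u+2\varphi(\tfrac12).
\]
Then $p(u)=\PP\{\sup_D(X-g)>U\}$, where $D=\{0<s<t+\frac12<1\}$. We have $\sigma^2=1-4(s-t)^2$. For close points near the diagonal the increment variance is $4(|s-s'|+|t-t'|)-4(s-t-s'+t')^2$. Thus \eqref{var} and \eqref{cor} hold with $\alpha=1$ and $\beta=a=b=2$. Also, $X/2$ is the white noise integral of the centered indicator of an arc of the circle, so $r<1$ for distinct arcs.

For small $\varepsilon>0$, the triangle $D$ contains the set $\mathcal{E}$ with $[S_1,S_2]=[\varepsilon,\frac12-\varepsilon]$ and $T=\varepsilon$. It is covered by the set $\mathcal{E}$ with $[S_1,S_2]=[0,\frac12+\varepsilon]$ and $T=\frac12$, together with a set on which $\sigma^2\le1-4\varepsilon^2$. The latter contributes $o(\Psi(U))$ by \eqref{borell}. Apply Theorem \ref{main} with $c=-2\varphi'(\frac12)$ and the classical value $\mathcal{H}_1=1$ \cite{Pit}, and let $\varepsilon\to0$. This yields $p(u)\sim\sqrt{2\pi}\,e^{c^2/8}U^3\Psi(U)$, which is the claim.\hfill$\Box$

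\section{Appendix}

\begin{lemma}\label{tauber}
Let $M_u$ be suprema of the kind in \eqref{iso}, and let $A_u\to\infty$ with $\ln A_u=o(u)$. If $\E e^{(u+\theta)M_u-(u+\theta)^2/2}\sim A_u$ for every $\theta\in\R$, then $\PP\{M_u>u\}\sim A_u\Psi(u)$.
\end{lemma}

\noindent\textbf{Proof.}
Write $M=M_u$, and let $N$ be standard normal. Under the probability measure with density $e^{uM}/\E e^{uM}$, the moment generating function of $M-u$ tends to $e^{\theta^2/2}$ for every $\theta$. By the continuity theorem, $M-u$ converges in law to $N$ under this measure. In particular,
\begin{equation}\label{halves}
\E\big[e^{uM-u^2/2};M>u\big]\sim\tfrac12A_u\sim\E\big[e^{uM-u^2/2};M\le u\big].
\end{equation}
Define $\kappa=\kappa(u)$ by $\PP\{M>u\}=\Psi(u-\kappa)=\PP\{N+\kappa>u\}$. By \eqref{iso}, the law of $M$ restricted to $(u,\infty)$ is stochastically smaller than that of $N+\kappa$, and restricted to $(-\infty,u]$ it is stochastically larger. With $N+\kappa$ in place of $M$, the two expectations in \eqref{halves} equal $e^{u\kappa}\Psi(-\kappa)$ and $e^{u\kappa}\Psi(\kappa)$. Hence
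\begin{equation}\label{squeeze}
e^{u\kappa}\Psi(-\kappa)\ge(\tfrac12+o(1))A_u,\qquad e^{u\kappa}\Psi(\kappa)\le(\tfrac12+o(1))A_u .
\end{equation}
The first inequality forces $\kappa>0$ for large $u$. Markov's inequality gives $\Psi(u-\kappa)\le e^{-u^2}\E e^{uM}=e^{-u^2/2+o(u)}$, whereas $\Psi(u-\varepsilon)=e^{-u^2/2+\varepsilon u+o(u)}$ for fixed $\varepsilon>0$. So $\kappa\to0$. Now \eqref{squeeze} says that $e^{u\kappa}\sim A_u$, and $\Psi(u-\kappa)\sim e^{u\kappa}\Psi(u)\sim A_u\Psi(u)$.\hfill$\Box$

\begin{lemma}\label{compare}
Let $G_0,G_1$ be continuous centered Gaussian fields on $D\subseteq\R^2$, and let $w:D\to[0,\infty)$. If $\Var(G_0(z)-G_0(z'))\le\Var(G_1(z)-G_1(z'))$ for all $z,z'\in D$, then
\[
\E\sup_D we^{G_0-\Var G_0/2}\le\E\sup_D we^{G_1-\Var G_1/2}.
\]
\end{lemma}

\noindent\textbf{Proof.}
Both suprema may be taken over a countable set, obtained from a dense subset of the graph of $w$. By monotone convergence it is enough to treat finitely many points $z_i$ with $w(z_i)>0$. For $p\ge1$ let $F(x)=\big(\sum_iw(z_i)^pe^{px_i}\big)^{1/p}$. Its partial derivatives grow at most exponentially and satisfy
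\[
\sum_jF_{ij}=F_i,\qquad F_{ij}=(1-p)F_iF_j/F\le0\quad(i\ne j).
\]
Take $G_0,G_1$ independent, and put $G_\tau=\sqrt{1-\tau}\,G_0+\sqrt\tau\,G_1$ and $\xi_\tau=(G_\tau(z_i)-\frac12\Var G_\tau(z_i))_i$. Let $\Delta$ be the covariance matrix of $\xi_1$ minus that of $\xi_0$. For $0<\tau<1$, Gaussian integration by parts gives
\begin{align*}
\frac{d}{d\tau}\E F(\xi_\tau)&=\frac12\sum_{i,j}\Delta_{ij}\E F_{ij}(\xi_\tau)-\frac12\sum_i\Delta_{ii}\E F_i(\xi_\tau)\\
&=-\frac14\sum_{i\ne j}(\Delta_{ii}+\Delta_{jj}-2\Delta_{ij})\,\E F_{ij}(\xi_\tau)\ge0 .
\end{align*}
Thus $\E F(\xi_0)\le\E F(\xi_1)$. Let $p\to\infty$.\hfill$\Box$

\begin{lemma}\label{model}
The constant $K$ of Theorem \ref{main} is well defined, positive and finite. If $w_u\ge0$ are measurable, $w_u\rightrightarrows w_*$, $\lambda=\lambda(u)\to\infty$ and $\rho=\rho(u)\sim a^{1/\alpha}u^{2/\alpha-2/\beta}$, then
\[
\W\big(\lambda,w_u(\cdot/\rho)\big)\sim K\lambda\,u^{\left(\frac2\alpha-\frac2\beta\right)_+}.
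\]
\end{lemma}

\noindent\textbf{Proof.}
The increment variances of $Z$ are translation invariant. By Lemma \ref{compare}, applied in both directions, $\E\sup\phi\,e^Z$ does not change when a weight $\phi\ge0$ on $\R^2$ is translated. Hence the nondecreasing functions $\Ha(\cdot)$ and $\W(\cdot,w)$ are subadditive. The first is finite by \eqref{borell}, so the limit $\Ha$ exists and is finite. It is positive, because \eqref{maxsum} with $V_i=e^{Z(i\ell,0)}$ gives $\Ha(n\ell)\ge n\big(1-\sum_{k\ge1}e^{-(k\ell)^\alpha/4}\big)\ge n/2$ for a large fixed $\ell$.

We claim that for all $\lambda,\ell>0$
\begin{equation}\label{twosided}
\lambda\,\Ha^2\int_\R w\ \le\ \W(\lambda,w)\ \le\ \Big\lceil\frac\lambda\ell\Big\rceil\Ha(\ell)^2\sum_{j\in\mathbb{Z}}\ \sup_{|y-j\ell|\le\ell}w(y).
\end{equation}
By independence and invariance, $\E\sup e^Z=\Ha(\ell)^2$ over every translate of $[0,\ell]^2$. Covering $[0,\lambda]\times\R$ by the squares of the lattice $\ell\mathbb{Z}^2$ gives the upper bound. For the lower bound we may assume, by truncation, that $\phi(s,t)=\I_{[0,\lambda]}(s)w(s-t)$ vanishes outside some square $[-R,R]^2$. Then
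\[
\Big(\int_{\R^2}\phi\Big)\sup_{[0,\ell]^2}e^{Z}\le\int_{[-R,\ell+R]^2}\ \sup_{z\in\R^2}\phi(z-z')e^{Z(z)}\,dz'.
\]
Taking expectations gives $\lambda\Ha(\ell)^2\int w\le(\ell+2R)^2\,\W(\lambda,w)$. Letting $\ell\to\infty$ proves \eqref{twosided}. Its upper bound with $\ell=1$ shows in particular that
\begin{equation}\label{small}
\W(\lambda,|d_u|)=o(\lambda)\qquad\text{whenever }d_u\rightrightarrows0.
\end{equation}
Now write $\widetilde w_u=w_u(\cdot/\rho)$.

\smallskip\noindent\textbf{Case 1:} $\alpha<\beta$.
Here $\rho\to\infty$. Apply \eqref{twosided} to $\widetilde w_u$ with $\ell$ fixed, and divide by $\lambda\rho$. By dominated convergence the left side tends to $\Ha^2\int w_*$, and the right side, a Riemann sum of mesh $\ell/\rho$, tends to $(\Ha(\ell)/\ell)^2\int w_*$. Let $\ell\to\infty$ and note that $\int w_*=2b^{-1/\beta}\Gamma(\frac1\beta+1)e^{\frac{c^2}{4b}\I_{\{\beta=2\}}}$.

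\smallskip\noindent\textbf{Case 2:} $\alpha=\beta$.
By subadditivity and \eqref{twosided}, $\W(\lambda,e^{-f})/\lambda$ has a limit in $(0,\infty)$. Since $\rho\to a^{1/\alpha}$, we have $\widetilde w_u\rightrightarrows e^{-f}$, and also $e^{-f}\I_{[-\lambda,\lambda]}\rightrightarrows e^{-f}$. Because $|\W(\lambda,w)-\W(\lambda,w')|\le\W(\lambda,|w-w'|)$, \eqref{small} shows that both weights give the same limit as $e^{-f}$. For the second weight this limit is $\mathcal{P}^f_\alpha$ by definition.

\smallskip\noindent\textbf{Case 3:} $\alpha>\beta$.
Here $\rho\to0$, and $w_*\le w_*(0)=1$ because $\beta<2$. The process $Z(s,s)$ has the law of $Z(2^{1/\alpha}s,0)$. Restricting to the diagonal gives
\[
\W(\lambda,\widetilde w_u)\ge w_u(0)\,\Ha(2^{1/\alpha}\lambda)\sim2^{1/\alpha}\Ha\lambda .
\]
For fixed $\eta,\ell>0$ we have $(\widetilde w_u-\I_{[-\eta,\eta]})_+\rightrightarrows0$. By \eqref{small} and subadditivity,
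\[
\limsup_{u\to\infty}\W(\lambda,\widetilde w_u)/\lambda\le\W(\ell,\I_{[-\eta,\eta]})/\ell .
\]
As $\eta\to0$ the right side tends to $\Ha(2^{1/\alpha}\ell)/\ell$, by continuity of $Z$ and dominated convergence. Let $\ell\to\infty$.\hfill$\Box$

\end{document}
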